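\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PN}{\mathbb{P}_N}

\title{A Short Proof of the Asymptotic Properties of the Classifier in Two-level Functional Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aligned curves can be classified by a generalized linear model with both scalar and functional variables. The main asymptotic result of Tang, Zeng, Shi and Kim (2020) says that, when this model is fitted on estimated principal components, the scalar coefficients are asymptotically normal and the functional coefficients converge at the optimal rate. We derive both conclusions from a single expansion of the score. The proof never compares an estimated eigenfunction with a true one, and it uses no auxiliary estimator. It keeps the original fourth moment conditions and the whole range of smoothness, and it removes the eigenvalue spacing condition. Two conditions left implicit in the original are stated, and examples show that the result is false if either is omitted.
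\end{abstract}

\section{Introduction}

When curves serve as predictors, the regression coefficient is a function, and it is commonly estimated within the span of the leading sample principal components. The theory of such estimators has been developed by many authors. For example, \citet{hall} obtained the minimax rate in the linear model; \citet{shin} added scalar variables and proved asymptotic normality of their coefficients; \citet{cao} studied the generalized partially linear model. \citet{dou} obtained the minimax rate for exponential families with Gaussian curves, using two truncation levels and a change of measure. More recently, \citet{yan} treated the linear model with discretely observed curves. For misaligned curves, \citet{tang} proposed the joint curve registration and classification (JCRC) models. Their main asymptotic result, Theorems 2 and 3 of that paper, is our subject.

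These analyses rely on perturbation bounds for eigenfunctions or spectral projections of growing index. In particular, \citet{tang} quote the bound $\|\hat\phi_l-\phi_l\|^2=O_p(l^2/N)$, which needs well separated eigenvalues and has a substantial proof of its own. They then prove a limit theorem for an auxiliary estimator and compare it with the actual one through the inverse of a random Hessian. For least squares prediction with sub-Gaussian curves, however, \citet{wahl} and \citet{hucker} showed that eigenvalue spacing can be avoided.

In this paper we give a direct proof for the likelihood estimator under fourth moments. The main observation is that the principal components need not be estimated well. It is enough that the true coefficient lies close to their span, and this follows from a one-line identity. We then expand the score once. Evaluated in one direction, the expansion gives the rate; evaluated in another, it gives the normal limit. The only outside results needed are Weyl's inequality for eigenvalues and the classical central limit theorem.

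Several ingredients are borrowed. Our working norm, and its bound on the discarded components, follow \citet[Sects.~3.2 and 4.3]{hucker}. Splitting the spectrum at a fraction of the truncation level appears in \citet{wahl}, and the identity just mentioned is the one-vector form of the argument of \citet{davis}. Localizing a concave likelihood is classical \citep{portnoy,hjort}. So is differentiating along the residual of the scalar variables, which \citet{tang} also do.

Sect.~\ref{sec:model} describes the model and the estimator and states the results. Sect.~\ref{sec:disc} discusses their scope. The assumptions, complete proofs and counterexamples are collected in the Appendix.

\section{The classification model}\label{sec:model}

\subsection{Model specification}

Let $X=(X_1,X_2)$ be the aligned curve, a zero mean random element of $H=L^2[0,1]\oplus L^2[0,1]$. As in the proofs of \citet{tang}, it is aligned by the true warping function and fully observed. Let $v\in\mathbb R^p$ hold the scalar variables, including the intercept if there is one. Write $Z=(v,X)$ and $\theta=(b,\beta)$, both in $\mathcal H=\mathbb R^p\oplus H$. The linear predictor is
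\[
\eta=\ip Z\theta=v^{\top}b+\sum_{a=1}^2\int_0^1X_a(t)\beta_a(t)\,dt .
\]
Given $Z$, the response $y$ follows an exponential family with log-density
\[
\ell(y;\eta)=y\,\vartheta(\eta)-\mathcal B(\vartheta(\eta))+\mathcal C(y)
\]
at $\eta^*=\ip Z{\theta^*}$, where $\theta^*=(b^*,\beta^*)$ is the true parameter. The twice continuously differentiable function $\vartheta$ is determined by the link. The link is canonical if $\vartheta(\eta)=\eta$, and the JCRC classifier is the canonical case with $\mathcal B(\eta)=\log(1+e^\eta)$. We observe $N$ independent copies $(y_i,Z_i)$ of $(y,Z)$ and write $\PN$ for the sample average.

\subsection{Estimation procedure}

For $a=1,2$, let $\Gamma_a=\E(X_a\otimes X_a)$ have eigenvalues $\lambda_{a1}\ge\lambda_{a2}\ge\dots>0$ and orthonormal eigenfunctions $\phi_{al}$. Let $\hat\lambda_{al}$ and $\hat\phi_{al}$ be those of $\hat\Gamma_a=\PN(X_a\otimes X_a)$, with ties broken by a rule that depends on the curves only. Given a truncation level $K$, the estimator $\hat\theta=(\hat b,\hat\beta)$ maximizes
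\[
L(\theta)=\PN\,\ell(y;\ip Z\theta)
\quad\text{over}\quad
V=\mathbb R^p\oplus\operatorname{span}\{\hat\phi_{1l}\}_{l\le K}\oplus\operatorname{span}\{\hat\phi_{2l}\}_{l\le K}.
\]
This is the estimator analysed by \citet{tang}.

Their argument appeals to a convexity lemma, which requires $\ell$ to be concave in $\eta$, as it is for every canonical link. In the concave case we prove that a maximizer exists with probability tending to one, and that the results hold for any maximizer. Without concavity we prove them for a sequence of local maximizers.

\subsection{Theoretical properties}

With primes denoting derivatives in $\eta$, put
\[
\varepsilon=\ell'(y;\eta^*),\qquad w=-\ell''(y;\eta^*),\qquad I=\E(w\mid Z).
\]
In an exponential family, $\E(\varepsilon\mid Z)=0$ and $\E(\varepsilon^2\mid Z)=I$. Write $v=\tilde v+G(X)$, where $G(X)$ is the part of $v$ explained by the curves in the sense of (S5) in the Appendix, and let
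\[
\Omega_1=\E(w\,\tilde v\tilde v^{\top}),\qquad \Omega_2=\E(\varepsilon^2\,\tilde v\tilde v^{\top}).
\]
Assumptions (S1)--(S6) are numbered as in \citet{tang}. They include $\lambda_{al}\asymp l^{-\alpha}$, $|\ip{\beta_a^*}{\phi_{al}}|\le Cl^{-\gamma}$ and $K\asymp N^{1/(\alpha+2\gamma)}$, where $\alpha>1$ and $\gamma>\alpha/2+1$. Two conditions that are absent from their list have to be stated.
\begin{description}
\item[(A1)] There is $c>0$ such that $\E(I\ip Xf^2)\ge c\sum_a\ip{\Gamma_af_a}{f_a}$ for all $f\in H$.
\item[(A2)] $G$ is linear: $G_j(X)=\ip X{\psi_j}$ for some $\psi_j\in H$, $j=1,\dots,p$.
\end{description}

\begin{remark}
Condition (A1) says that the information does not degenerate. It takes the place of the inverse Hessian bound that is asserted without proof in Lemma 3 of \citet{tang}. It holds, for instance, in logistic regression on Gaussian curves with uncorrelated coordinates (Remark~\ref{rem:ass}). Condition (A2) is the form of the decomposition in \citet{shin}, which they follow. We ask no smoothness of $\psi_j$. Theorem~\ref{thm:rate} is false without (A1), by Examples~\ref{ex:col} and~\ref{ex:walsh}. Theorem~\ref{thm:normal} is false without (A2), by Example~\ref{ex:lin}.
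\end{remark}

\begin{theorem}\label{thm:normal}
Under (S1)--(S6), (A1) and (A2),
\[
\sqrt N(\hat b-b^*)\xrightarrow{d}\mathrm N\big(0,\Omega_1^{-1}\Omega_2\Omega_1^{-1}\big).
\]
\end{theorem}

This is Theorem 2 of \citet{tang}. It holds at the truncation level that is optimal for $\beta^*$, so no undersmoothing is needed.

\begin{theorem}\label{thm:rate}
Under (S1)--(S6) and (A1), for $a=1,2$,
\[
\int_0^1\big(\hat\beta_a(t)-\beta_a^*(t)\big)^2dt=O_p\big(N^{-(2\gamma-1)/(\alpha+2\gamma)}\big).
\]
\end{theorem}

This is their Theorem 3, and the rate is the minimax rate of \citet{hall} and \citet{dou}. The proof also controls the fitted class probabilities.

\begin{corollary}\label{cor}
In the logistic model, let $\hat\pi_i$ and $\pi_i^*$ be the fitted and true probabilities that $y_i=1$ given $Z_i$. Under the assumptions of Theorem~\ref{thm:rate}, $\max_i|\hat\pi_i-\pi_i^*|=o_p(1)$ and $N^{-1}\sum_i(\hat\pi_i-\pi^*_i)^2=O_p(K/N)$.
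\end{corollary}

\section{Discussion}\label{sec:disc}

We have obtained both asymptotic properties of the JCRC classifier from one expansion. The argument is short because the sampling error $N^{-1/2}$ of a covariance operator is of smaller order than the last retained eigenvalue $K^{-\alpha}$. Quadratic forms can therefore be replaced by their expectations on the whole Hilbert space at once, and the randomness of $V$ causes no difficulty. The spacing condition, which \citet{dou} regarded as an artifact of their method of proof, is not used. Their requirement $\gamma>(\alpha+3)/2$ is not needed either, although they allow an unbounded variance function and we do not.

We do not treat the statements of \citet{tang} about the registration model (their Theorems 1 and 4), and we do not claim the pointwise rate $N^{-1/2}$ stated in their corollary. Like theirs, our proof does not account for error in the estimated warping functions. Also like theirs, it reaches normality through the rate; we have not determined whether (A1) is needed for normality alone.

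\section*{Appendix: Assumptions and technical proofs}

Throughout, $c$ and $C$ are positive constants that may change from line to line. Let $p_{al}=\ip{X_a}{\phi_{al}}$.

\begin{description}
\item[(S1)] $\E\|X\|^4<\infty$.
\item[(S2)] $\E p_{al}^4\le C\lambda_{al}^2$, $\;cl^{-\alpha}\le\lambda_{al}\le Cl^{-\alpha}$, and $\beta_a^*=\sum_le_{al}\phi_{al}$ with $|e_{al}|\le Cl^{-\gamma}$. Here $\alpha>1$ and $\gamma>\alpha/2+1$.
\item[(S3)] $K\asymp N^{1/(\alpha+2\gamma)}$.
\item[(S4)] $\E\|v\|^4<\infty$.
\item[(S5)] $v=\tilde v+G(X)$, where $\E(I\|G\|^2)<\infty$, $\E(I\tilde vG^{\top})=0$, and $\E(I\tilde v\ip Xf)=0$ for all $f\in H$. The matrix $\Omega_1=\E(I\tilde v\tilde v^{\top})$ is positive definite.
\item[(S6)] There is a variable $M=M(y,Z)\ge1$ with $\E(M^2\mid Z)\le C$ such that $|w|\le M$ and $|\ell''(y;\eta^*+t)-\ell''(y;\eta^*)|\le M|t|$ for $|t|\le1$. In particular, $I\le C$.
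\end{description}

\begin{remark}\label{rem:ass}
Assumptions (S1)--(S4) are those of \citet{tang} with the spacing condition deleted.

Their choice $G=\E(Iv\mid X)/\E(I\mid X)$ has the orthogonality required in (S5). So does the projection of $v$, with weight $I$, on the closed span of the variables $\ip Xf$. We allow both, since the first choice makes $\Omega_1$ singular when $v$ contains an intercept. We normalize $\Omega_1$ and $\Omega_2$ per observation and give $\Omega_1$ its positive sign.

For a canonical link, $w=I=\mathcal B''(\eta^*)$. Their condition that the information is bounded and Lipschitz then gives (S6) with constant $M$. For other links, (S6) places that condition on the observed information, which is the quantity that enters a Taylor expansion.

Finally, suppose that $X_1$ and $X_2$ are uncorrelated, as is used in their Lemma 1. Then (A1) clearly holds if $I\ge c$. It also holds if $I>0$ and every $T=\ip Xf$ satisfies $\E T^4\le C(\E T^2)^2$, as for Gaussian curves. Indeed, for a small fixed $t>0$,
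\[
\E(IT^2)\ge t\big\{\E T^2-(\E T^4)^{1/2}\Pr(I<t)^{1/2}\big\}\ge \tfrac t2\,\E T^2 .
\]
\end{remark}

Put $\rho=K^{-\alpha}$ and $\delta=(K/N)^{1/2}$. From $N\asymp K^{\alpha+2\gamma}$, $\alpha>1$ and $\gamma>\alpha/2+1$ we get
\begin{equation}\label{eq:orders}
N^{-1/2}=o(\rho),\qquad \rho^{-1/2}\delta\asymp K^{1/2-\gamma}=o(N^{-1/4}),\qquad K=o(N^{1/4}).
\end{equation}
For $u=(b,f)\in\mathcal H$ define
\[
\|u\|_0^2=\|b\|^2+\sum_a\ip{\Gamma_af_a}{f_a},\qquad \|u\|_\rho^2=\|u\|_0^2+\rho\|u\|^2 .
\]
Let $\Pi$ be the orthogonal projection of $\mathcal H$ onto $V$, for the usual inner product, and let $Q=\mathrm{Id}-\Pi$.

We use two standard facts. First, for a random element $\xi$ of a Hilbert space,
\begin{equation}\label{eq:var}
\E\|\PN\xi-\E\xi\|^2\le N^{-1}\E\|\xi\|^2 .
\end{equation}
This applies to operators with the Hilbert--Schmidt norm, which dominates the operator norm. Second, Weyl's inequality gives $|\hat\lambda_{al}-\lambda_{al}|\le\|\hat\Gamma_a-\Gamma_a\|$ for all $l$.

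The first lemma contains all that we need to know about the principal components.

\begin{lemma}\label{lem:pc}
With probability tending to one,
\begin{equation}\label{eq:split}
\|u\|_\rho\le C\|u\|_0\quad(u\in V),\qquad \|u\|_\rho\le C\rho^{1/2}\|u\|\quad(u\in V^\perp).
\end{equation}
Moreover, $\|Q\theta^*\|_\rho=O_p(\delta)$.
\end{lemma}

\begin{proof}
Since $V$ contains $\mathbb R^p$ and $\rho\le1$, it suffices to treat each functional coordinate separately. We drop the index $a$ and put $\Delta=\hat\Gamma-\Gamma$. By \eqref{eq:var} and \eqref{eq:orders}, $\|\Delta\|=o_p(\rho)$. By Weyl's inequality, $\hat\lambda_K\ge c\rho$ and $\hat\lambda_{K+1}\le C_0\rho$ with probability tending to one, for some constant $C_0$. Now $\ip{\Gamma f}f$ is at least $(\hat\lambda_K-\|\Delta\|)\|f\|^2$ on the span of $\hat\phi_1,\dots,\hat\phi_K$, and at most $(\hat\lambda_{K+1}+\|\Delta\|)\|f\|^2$ on its orthogonal complement. This proves \eqref{eq:split}.

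Take $m=\lfloor\kappa K\rfloor$, with the constant $\kappa>0$ so small that $\lambda_m\ge2C_0\rho$. Since $Q$ commutes with $\hat\Gamma$,
\[
\lambda_lQ\phi_l=\hat\Gamma Q\phi_l-Q\Delta\phi_l .
\]
For $l\le m$, the first term on the right has norm at most $\hat\lambda_{K+1}\|Q\phi_l\|\le\frac12\lambda_l\|Q\phi_l\|$. Hence $\|Q\phi_l\|\le2\|\Delta\phi_l\|/\lambda_l$, and
\[
\|Q\beta^*\|\le2\sum_{l\le m}\frac{|e_l|}{\lambda_l}\|\Delta\phi_l\|+\Big(\sum_{l>m}e_l^2\Big)^{1/2}.
\]
We have $\Delta\phi_l=\PN(p_lX)-\E(p_lX)$. So \eqref{eq:var} and the Cauchy--Schwarz inequality give $\E\|\Delta\phi_l\|^2\le N^{-1}\E(p_l^2\|X\|^2)\le C\lambda_l/N$. The first sum therefore has expectation at most $CN^{-1/2}\sum_ll^{\alpha/2-\gamma}=O(N^{-1/2})$. The second term is $O(K^{1/2-\gamma})$, which is the larger order. Thus $\|Q\theta^*\|=O_p(K^{1/2-\gamma})$, and the last claim follows from \eqref{eq:split} and \eqref{eq:orders}.
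\end{proof}

The second lemma bounds the Hessian and the score at the true parameter.

\begin{lemma}\label{lem:avg}
With probability tending to one,
\begin{equation}\label{eq:forms}
\PN M\ip Zu^2\le C\|u\|_\rho^2\quad(u\in\mathcal H),\qquad
\PN w\ip Zu^2\ge c\|u\|_\rho^2\quad(u\in V).
\end{equation}
If a subspace $W\subset\mathcal H$ is determined by $Z_1,\dots,Z_N$ and has dimension at most $k=k_N$, then
\begin{equation}\label{eq:noise}
\sup\big\{|\PN\varepsilon\ip Zu|:u\in W,\ \|u\|_\rho\le1\big\}=O_p\big((k/N)^{1/2}\big).
\end{equation}
\end{lemma}

\begin{proof}
Since $\E(M^2\|Z\|^4)<\infty$, we may apply \eqref{eq:var} to $MZ\otimes Z$ and $wZ\otimes Z$. Uniformly in $u\in\mathcal H$, each form in \eqref{eq:forms} then differs from its population version by at most $O_p(N^{-1/2})\|u\|^2\le o_p(1)\|u\|_\rho^2$. It remains to bound the population versions.

Clearly $\E(M\ip Zu^2)\le C\|u\|_0^2$. For $u=(b,f)$ put $J=\E(w\ip Zu^2)=\E(I\ip Zu^2)$. The orthogonality in (S5) gives $J\ge b^{\top}\Omega_1b\ge c\|b\|^2$. Then (A1) gives
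\[
c\sum_a\ip{\Gamma_af_a}{f_a}\le\E(I\ip Xf^2)\le2J+C\|b\|^2\le CJ .
\]
So $J\ge c\|u\|_0^2$, and \eqref{eq:split} completes the proof of \eqref{eq:forms}.

Choose a basis $(u_j)$ of $W$ that is orthonormal for $\|\cdot\|_\rho$ and depends on the $Z_i$ only. The square of the supremum in \eqref{eq:noise} is $\sum_j(\PN\varepsilon\ip Z{u_j})^2$. Its conditional mean given the $Z_i$ is $N^{-1}\sum_j\PN I\ip Z{u_j}^2$. This is $O_p(k/N)$ by \eqref{eq:forms}, because $I\le CM$. The conditional Markov inequality gives \eqref{eq:noise}.
\end{proof}

We now expand the score. Let $R=\max_i\|Z_i\|$. Then $R=o_p(N^{1/4})$, because a finite fourth moment implies $N\Pr(\|Z\|^4>tN)\to0$ for every $t>0$. Consider the compact convex set
\[
B=\{\theta\in V:\|\theta-\theta^*\|\le N^{-1/4}\}.
\]
By Lemma~\ref{lem:pc} and \eqref{eq:orders}, it contains $\Pi\theta^*$ with probability tending to one. We work on the event that this holds, that $R\le N^{1/4}$, and that \eqref{eq:split} and \eqref{eq:forms} hold. For $\theta\in B$ and $d=\theta-\theta^*$ we have $|\ip{Z_i}d|\le1$ for all $i$. By (S6), the derivative of $L$ at $\theta$ in a direction $u$ is
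\begin{equation}\label{eq:score}
L'(\theta)u=\PN\varepsilon\ip Zu-\PN w\ip Zd\ip Zu+r(d,u),
\end{equation}
where $|r(d,u)|\le\PN M\ip Zd^2|\ip Zu|$. Bound one of the three inner products by means of $R$, and the other two by the Cauchy--Schwarz inequality and \eqref{eq:forms}. The two ways of doing so give
\begin{equation}\label{eq:rem}
|r(d,u)|\le CRN^{-1/4}\|d\|_\rho\|u\|_\rho,\qquad |r(d,u)|\le CR\,\|u\|\,\|d\|_\rho^2 .
\end{equation}
In the same way, since $|w|\le M$,
\begin{equation}\label{eq:cs}
|\PN w\ip Zu\ip Z{u'}|\le C\|u\|_\rho\|u'\|_\rho\qquad(u,u'\in\mathcal H).
\end{equation}

\paragraph{Proof of Theorem~\ref{thm:rate}}
Let $\hat\theta$ be any maximizer of $L$ over $B$. Put $u=\hat\theta-\Pi\theta^*\in V$ and $d=\hat\theta-\theta^*=u-Q\theta^*$. Moving from $\hat\theta$ towards $\Pi\theta^*$ cannot increase $L$, so $L'(\hat\theta)u\ge0$. By \eqref{eq:forms} and \eqref{eq:score},
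\[
c\|u\|_\rho^2\le\PN w\ip Zu^2\le\PN\varepsilon\ip Zu+\PN w\ip Z{Q\theta^*}\ip Zu+r(d,u).
\]
The first term on the right is at most $O_p(\delta)\|u\|_\rho$, by \eqref{eq:noise} with $W=V$. So is the second, by \eqref{eq:cs} and Lemma~\ref{lem:pc}. The third is at most $o_p(1)\{\|u\|_\rho+O_p(\delta)\}\|u\|_\rho$, by the first bound in \eqref{eq:rem}. Hence $\|u\|_\rho=O_p(\delta)$, and so
\begin{equation}\label{eq:rate}
\|d\|_\rho=O_p(\delta),\qquad \|d\|\le\rho^{-1/2}\|d\|_\rho=O_p(K^{1/2-\gamma})=o_p(N^{-1/4}).
\end{equation}

These bounds are uniform over the maximizers in $B$. With probability tending to one, therefore, none of them lies on the boundary of $B$, and each is a local maximizer over $V$. If $\ell$ is concave, each is a global maximizer. In that case there is no global maximizer outside $B$, since the segment joining it to $\hat\theta$ would consist of maximizers and would cross the boundary. The theorem follows from \eqref{eq:rate}, as $K^{1-2\gamma}\asymp N^{-(2\gamma-1)/(\alpha+2\gamma)}$.\hfill$\Box$

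\paragraph{Proof of Theorem~\ref{thm:normal}}
Fix $j\le p$. Let $s=(\iota_j,-\psi_j)\in\mathcal H$, where $\iota_j$ is the $j$th unit vector, so that $\ip Zs=\tilde v_j$. Put $q=Qs$. By \eqref{eq:split}, $\|q\|_\rho\le C\rho^{1/2}$. With probability tending to one, the derivative of $L$ at $\hat\theta$ vanishes in the direction $\Pi s=s-q\in V$. Then \eqref{eq:score} reads
\[
\PN w\tilde v_j\ip Zd-\PN\varepsilon\tilde v_j=-\PN\varepsilon\ip Zq+\PN w\ip Zd\ip Zq+r(d,\Pi s).
\]
To the three terms on the right we apply, in turn, \eqref{eq:noise} with $W=\operatorname{span}\{q\}$, \eqref{eq:cs}, and the second bound in \eqref{eq:rem}. By \eqref{eq:rate}, their orders are
\[
O_p(N^{-1/2}\rho^{1/2}),\qquad
O_p(\delta\rho^{1/2})=O_p(N^{-1/2}K^{(1-\alpha)/2}),\qquad
o_p(N^{1/4}\delta^2)=o_p(N^{-3/4}K).
\]
All three are $o_p(N^{-1/2})$, because $\alpha>1$ and $K=o(N^{1/4})$.

On the left, (S5) gives $\E(w\tilde v_jZ)=(\Omega_1\iota_j,0)$. Since $|\tilde v_j|\le C\|Z\|$, \eqref{eq:var} shows that $\PN(w\tilde v_jZ)$ is within $O_p(N^{-1/2})$ of this mean. As $\|d\|=o_p(1)$, it follows that $\PN w\tilde v_j\ip Zd=\iota_j^{\top}\Omega_1(\hat b-b^*)+o_p(N^{-1/2})$. Collecting the $p$ coordinates,
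\[
\Omega_1\sqrt N(\hat b-b^*)=\frac1{\sqrt N}\sum_{i=1}^N\varepsilon_i\tilde v_i+o_p(1).
\]
The summands are independent copies of $\varepsilon\tilde v$, which has mean zero and covariance $\Omega_2$. The central limit theorem completes the proof.\hfill$\Box$

\paragraph{Proof of Corollary~\ref{cor}}
We have $|\hat\pi_i-\pi_i^*|\le|\ip{Z_i}d|\le R\|d\|=o_p(1)$. Also $\PN\ip Zd^2=O_p(\delta^2)$, by \eqref{eq:forms} and \eqref{eq:rate}.\hfill$\Box$

\subsection*{Why (A1) and (A2) must be stated}

The following examples play no part in the proofs above. In each, $(\phi_l)$ is the trigonometric basis, and (S1)--(S6) hold together with the spacing condition and the choice of $G$ made by \citet{tang}.

\begin{example}\label{ex:col}
Let $X_1=X_2$ be Gaussian with eigenvalues $l^{-\alpha}$, let $v$ be an independent random sign, and let $y\mid Z\sim\mathrm N(\eta^*,1)$. The coefficients $\beta^*=(0,0)$ and $\beta^*=(\phi_1,-\phi_1)$ give the same distribution of the data. No estimator is consistent for both, so Theorem~\ref{thm:rate} fails without (A1).
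\end{example}

\begin{example}\label{ex:walsh}
In the logistic model, even independence of $X_1$ and $X_2$ cannot replace (A1). Let $U$ be uniform on $(0,1)$, and let $s,s',v$ be random signs, all four independent. Let $W_l$ be the Walsh functions in Paley order. They are orthonormal, take the values $\pm1$, and satisfy $|\sum_{2^k\le l<2^{k+1}}W_l(U)|=2^k1\{U<2^{-k}\}$. Put
\[
X_1=sU^{-1/8}\phi_1+s'\sum_{l\ge2}l^{-\alpha/2}W_l(U)\phi_l,\qquad
f_k=2^{-k(\gamma+\alpha/2)}\sum_{2^k\le l<2^{k+1}}l^{\alpha/2}\phi_l ,
\]
and let $X_2$ be an independent copy of $X_1$. Take $b^*=0$, $\beta_2^*=0$ and $\beta_1^*=\phi_1+\sum_{k\ge1}\sigma_kf_k$, where $\sigma_k=\pm1$.

We have $\|f_k\|\ge2^{-k\gamma}$ and $|\ip{X_1}{f_k}|\le2^{-k}1\{U<2^{-k}\}$. So $\sigma_k$ affects $\eta^*$ only when $U<2^{-k}$, and then $s\eta^*\ge2^{k/8}-1$. At the sample size $N_k=2^{k^2}$, changing $\sigma_k$ therefore changes the law of the sample by at most $N_k\exp(1-2^{k/8})=o(1)$ in total variation. If the $\sigma_k$ are drawn as independent fair signs, every estimator thus has $\|\hat\beta_1-\beta_1^*\|\ge2^{-k\gamma}$ with probability at least $1/2-o(1)$ at that sample size. But if a polynomial rate in $N$ held for every fixed sequence $(\sigma_k)$, this probability would tend to zero by dominated convergence.
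\end{example}

\begin{example}\label{ex:lin}
Let $X_1$ and $X_2$ be independent and Gaussian with eigenvalues $l^{-\alpha}$. Let $v=p_{11}^2-1+\zeta$, where $\zeta$ is an independent standard normal variable, and let $y\mid Z\sim\mathrm N(\eta^*,1)$. Then (A1) holds. The nonlinear choice $G=\E(v\mid X)=p_{11}^2-1$ gives $\Omega_1^{-1}\Omega_2\Omega_1^{-1}=1$. However, $\E(vX)=0$, so (S5) and (A2) hold with $G=0$. By Theorem~\ref{thm:normal}, the actual limiting variance is $1/\E v^2=1/3$. The variance formula is therefore wrong without (A2).
\end{example}

\begin{thebibliography}{}

\bibitem[Cao et~al.(2018)]{cao}
Cao, R., Du, J., Zhou, J., and Xie, T. (2018).
FPCA-based estimation for generalized functional partially linear models.
{\em Statistical Papers}, published online.

\bibitem[Davis and Kahan(1970)]{davis}
Davis, C. and Kahan, W.~M. (1970).
The rotation of eigenvectors by a perturbation. III.
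{\em SIAM J Numer Anal}, 7:1--46.

\bibitem[Dou et~al.(2012)]{dou}
Dou, W.~W., Pollard, D., and Zhou, H.~H. (2012).
Estimation in functional regression for general exponential families.
{\em Ann Stat}, 40:2421--2451.

\bibitem[Hall and Horowitz(2007)]{hall}
Hall, P. and Horowitz, J.~L. (2007).
Methodology and convergence rates for functional linear regression.
{\em Ann Stat}, 35:70--91.

\bibitem[Hjort and Pollard(1993)]{hjort}
Hjort, N.~L. and Pollard, D. (1993).
Asymptotics for minimisers of convex processes.
Technical report, Yale University.

\bibitem[Hucker and Wahl(2022)]{hucker}
Hucker, L. and Wahl, M. (2022).
A note on the prediction error of principal component regression in high dimensions.
arXiv:2212.04959.

\bibitem[Portnoy(1988)]{portnoy}
Portnoy, S. (1988).
Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity.
{\em Ann Stat}, 16:356--366.

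\bibitem[Shin(2009)]{shin}
Shin, H. (2009).
Partial functional linear regression.
{\em J Stat Plan Inference}, 139:3405--3418.

\bibitem[Tang et~al.(2020)]{tang}
Tang, L., Zeng, P., Shi, J.~Q., and Kim, W.-S. (2020).
Joint curve registration and classification with two-level functional models.
arXiv:2011.02304.

\bibitem[Wahl(2018)]{wahl}
Wahl, M. (2018).
A note on the prediction error of principal component regression.
arXiv:1811.02998.

\bibitem[Yan and Yao(2026)]{yan}
Yan, S. and Yao, F. (2026).
Functional principal component analysis: minimax optimality from sparse to dense designs and beyond.
arXiv:2611.24228.

\end{thebibliography}

\end{document}
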